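# The largest Liouvillian gap compatible with a no-jump Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the spectral gap of a Lindblad generator can be when its no-jump Hamiltonian $K$ is prescribed, while any number of jump operators may be used and short-lived levels may be added. A gap $\delta$ on $D$ levels forces $|\mathrm{Tr}\,e^{-iKt}|\le 1+2De^{-\delta t/2}$. For bounded, exponentially stable $K$ whose damping part is not too singular, we prove a converse, in which the $1$ becomes a small constant and the number of levels grows by a polylogarithmic factor.

We then solve the problem for the $N\times N$ random matrix $K$ of Sá's thesis, built from a GUE Hamiltonian and a fixed number of complex Ginibre jump operators. With $N^\alpha$ levels, $\alpha>1$, the optimal gap tends to $\alpha\Delta_{\rm hol}$, where $\Delta_{\rm hol}$ is set by an explicit branch point of the holomorphic Green's function. At every finite nonzero dissipation strength, $\Delta_{\rm hol}$ strictly exceeds the gap proposed in the thesis.

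We also obtain sharp logarithmic bounds in the two limiting regimes. In particular, at weak dissipation and for nondegenerate Bohr frequencies, the classical rate equation overestimates the gap by at most $(1+o(1))\log_2N$, and this factor is attained.

**Keywords:** open quantum system, Liouvillian gap, nonhermitian Hamiltonian, random matrix theory, inverse eigenvalue problem.

## 1 Introduction

### 1.1 Background and motivation

A Markovian open quantum system with Hamiltonian $H$ and jump operators $W_\mu$ evolves under the Liouvillian

$$
\mathcal L[\rho]=-i(K\rho-\rho K^\dagger)+\sum_\mu W_\mu\rho W_\mu^\dagger,\qquad K=H-\tfrac i2\Gamma,\qquad \Gamma=\sum_\mu W_\mu^\dagger W_\mu .
$$

The matrix $K$ is the *no-jump Hamiltonian*, and the sum in $\mathcal L$ is the *recycling term*. The gap $\Delta$ is the least value of $-\mathrm{Re}\,\Lambda$ over the eigenvalues $\Lambda$ of $\mathcal L$, after one copy of $0$ is removed. The *widths* of $K$ are the numbers $-2\,\mathrm{Im}\,\kappa$, where $\kappa$ runs over its eigenvalues.

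Chapter 5 of Sá's thesis [1] obtains the gap of a random Liouvillian from three smaller matrices: from $\Gamma$ at infinite dissipation, from $K$ at arbitrary dissipation, and from a classical rate matrix at weak dissipation. The first two reductions rest on the fact that the recycling term drops out of the holomorphic Green's function at large $N$.

In rescaled units, the complex version of the model is

$$
K_N=H-ia\,V^\dagger V. \tag{1}
$$

Here $H$ is an $N\times N$ GUE matrix, $V$ is an independent $rN\times N$ complex Ginibre matrix, all entries have variance $1/N$, and $a>0$ is the dissipation strength. The $r$ square blocks of $\sqrt{2a}\,V$ are the jump operators. As in [3], we do not subtract their traces. The gap proposed in [1] is $\Delta_{\rm edge}=2y$, where $y$ is the smallest positive solution of

$$
\frac{4r}{ay}=\Big(\frac ry-\frac a{1+ay}+\frac1a\Big)^2. \tag{2}
$$

Many Liouvillians share the same $K$. They differ in what happens to the system after a jump, which is the part of the dynamics that feedback can change.

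### 1.2 Objectives

We ask the following question:

*How large can the gap be made without changing the evolution between jumps?*

A **$\delta$-completion** of $K$ is a Liouvillian with gap at least $\delta$ and no-jump Hamiltonian $K\oplus K'$, where every width of $K'$ is at least $\delta$. The added levels, if there are any, are thus short-lived. The number of jump operators is unrestricted. Let $\Delta_{\max}(K,D)$ be the supremum of the $\delta$ for which a $\delta$-completion with at most $D$ levels exists.

Our first result shows that this optimum is governed by the function $f_K(t)=\mathrm{Tr}\,e^{-iKt}$.

**Theorem 1.** *Let $K=H-\frac i2\Gamma$ be $N\times N$.*

*(a) If $K$ has a $\delta$-completion with at most $D$ levels, then $|f_K(t)|\le 1+2De^{-\delta t/2}$ for all $t\ge0$.*

*(b) For all $C_0\ge1$ and $\delta>0$ there are $\varepsilon>0$ and $D_0$ with the following property. Suppose that $D\ge\max(N,D_0)$ and that, for all $t\ge0$,*

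$$
\|K\|\le C_0,\qquad \|e^{-iKt}\|\le C_0e^{-t/C_0},\qquad \Gamma\ge D^{-C_0}, \tag{3}
$$

$$
|f_K(t)|\le\varepsilon+De^{-\delta t/2}. \tag{4}
$$

*Then $K$ has a $\delta$-completion with at most $D(\log D)^{12}$ levels, Hamiltonian $H\oplus0$ and traceless jump operators.*

The remaining results address the three reductions of [1] in turn.

**Theorem 2 (infinite dissipation).** *Let a Liouvillian with $H=0$ have at most $D$ levels, and let $\gamma_k$ be the $k$-th smallest eigenvalue of $\Gamma$. As $D\to\infty$, uniformly in $k\ge2$,*

$$
\Delta\le(1+o(1))\,\frac{\log D}{\log k}\,\gamma_k .
$$

*For $k=\lfloor D^{1/\alpha}\rfloor$ with fixed $\alpha>1$, the bound is asymptotically attained with $\gamma_k=1$.*

For the model (1), put

$$
\omega(u)=u-\frac1u-\frac{rau}{u+a}.
$$

Its critical points are the roots of $(u^2+1)(u+a)^2=ra^2u^2$. Let $u_*$ be the largest root if all four are real, and a non-real root otherwise. Define

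$$
\Delta_{\rm hol}=-2\,\mathrm{Re}\,\omega(u_*). \tag{5}
$$

**Theorem 3 (arbitrary dissipation).** *Fix an integer $r\ge1$ and $a>0$. For every $\alpha>1$,*

$$
\Delta_{\max}(K_N,N^\alpha)\longrightarrow\alpha\,\Delta_{\rm hol}\quad\text{in probability as }N\to\infty .
$$

*Moreover $\Delta_{\rm hol}>\Delta_{\rm edge}$. For $r=1$, the ratio $\Delta_{\rm hol}/\Delta_{\rm edge}$ tends to $3/2$ as $a\to\infty$.*

Letting $\alpha$ decrease slowly to $1$, we can reach the gap $\Delta_{\rm hol}$ asymptotically with $N^{1+o(1)}$ levels, that is, with a vanishing fraction of extra qubits. No completion of that size does better. In particular, $\Delta_{\rm hol}$ asymptotically bounds the gap of every $N$-level Liouvillian with no-jump Hamiltonian $K_N$. For example, $r=a=1$ gives $\Delta_{\rm edge}\approx0.564$ and $\Delta_{\rm hol}=1$.

**Theorem 4 (weak dissipation).** *Let $H$ be $N\times N$, with nonzero and pairwise distinct energy differences. Multiply the jump operators by $g$ and put $\Delta_{\rm w}=\lim_{g\to0}\Delta/g^2$. Let $\Delta_A$ be the gap of the Markov generator $A$ with rates $A_{nm}=\sum_\mu|(W_\mu)_{nm}|^2$, $n\neq m$, in the eigenbasis of $H$. Then, uniformly as $N\to\infty$,*

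$$
\Delta_{\rm w}\le\Delta_A\le(1+o(1))\,(\log_2N)\,\Delta_{\rm w}.
$$

*There are examples with a single traceless jump operator and $\Delta_A/\Delta_{\rm w}=(1+o(1))\log_2N$.*

### 1.3 Outline

Section 2 reviews earlier work and fixes conventions. Section 3 proves Theorem 1. Section 4 treats the three dissipation regimes, and Section 5 concludes.

## 2 State of the art and methods

### 2.1 Random Liouvillians

Spectra of random Liouvillians were studied in [1–3,5]. Equation (2) comes from the boundary of the eigenvalue support of $K_N$, which goes back to Haake *et al.* [4]. More recent work computes the spectral boundary for many channels in the presence of a Hamiltonian [6], and compares the spectral statistics of $\mathcal L$ and $K$ [7].

The closest antecedent of Theorem 3 is due to Can [3]. He argued that the mean gap equals the decay rate of the averaged form factor $N^{-2}\mathrm{Tr}\,e^{t\mathcal L}$, and bounded this rate from below by $\Delta_{\rm edge}$. We show that the decay rate of the limiting no-jump form factor is strictly larger, and that it is the optimum over completions. The works above concern particular recycling terms and do not optimize over them.

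### 2.2 Inverse eigenvalue problems

Boyle and Handelman [8] characterized the nonzero spectra of primitive nonnegative matrices by a Perron condition and trace conditions. Kim, Ormes and Roush [9] approached this problem through formal power series, and Laffey [10] gave a constructive version. Wolf and Pérez-García [11] transferred the theorem to quantum channels, without a general bound on the dimension. Theorem 1 is a result of this kind in which part of the generator is prescribed and the dimension is nearly optimal.

We borrow the power-series viewpoint from [8–10], and both the trace formula and the normalization of Section 3.5 from [11]. Hiding a signed matrix in a small perturbation of the depolarizing channel is also a known device, see [12]. Lemma 6(ii) is a quantitative form of the argument behind pole placement [13].

### 2.3 Classical rate equations

Under detailed balance, and for Hamiltonians as in Theorem 4, one has $\Delta_A\le2\Delta_{\rm w}$. This is Proposition 1.20 of Basso *et al.* [15], extending Temme [14]. The ensembles of [1] do not impose detailed balance, and Theorem 4 gives the sharp replacement for the factor $2$.

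### 2.4 Conventions

Superoperators act on the real space of hermitian matrices, with inner product $\langle X,Y\rangle=\mathrm{Tr}\,XY$ and norm $\|\cdot\|_2$. The symbol $\|\cdot\|$ denotes an operator norm, and CP stands for completely positive.

**Lemma 5.** *Consider a map between matrix algebras of sizes at most $d$. Write it as a real matrix in orthonormal hermitian bases that start with the normalized identities. Let $t_0$ be its first entry and $t'$ the Euclidean norm of all its other entries. If $t_0>d\,t'$, its Choi matrix is positive definite.*

*Proof.* The first entry contributes at least $t_0/d$ times the identity. The others contribute a hermitian matrix of Hilbert–Schmidt norm $t'$. ∎

## 3 Liouvillians with a prescribed no-jump Hamiltonian

The necessary condition is short, and we derive it first. For the converse, we discretize time and select a characteristic polynomial with no slow roots other than the stationary one. We then build a network of CP maps that realizes it. The polynomial has degree about $D^2$. We store its coefficients in the traceless modes of a register, which is why about $D$ levels suffice.

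### 3.1 The trace inequality

Expanding in the recycling term shows that $e^{t\mathcal L}$ equals the map $\rho\mapsto e^{-iKt}\rho e^{iK^\dagger t}$ plus a CP map. A CP map with Kraus operators $A_j$ has trace $\sum_j|\mathrm{Tr}A_j|^2\ge0$. Every Liouvillian with at most $D$ levels therefore obeys

$$
|f_K(t)|^2\le \mathrm{Tr}\,e^{t\mathcal L}\le1+D^2e^{-\Delta t}. \tag{6}
$$

For a $\delta$-completion this gives $|f_K+f_{K'}|\le1+De^{-\delta t/2}$. Since $|f_{K'}(t)|\le De^{-\delta t/2}$, Theorem 1(a) follows.

### 3.2 Discretization

For part (b), it suffices to take any sequence of instances with $D\to\infty$ and $\varepsilon\to0$, and to prove the conclusion eventually. Constants $c,C>0$ depend only on $C_0$ and $\delta$. Set

$$
L=\log D,\quad h=L^{-8},\quad b=e^{-h/L},\quad \ell=\lceil L^{11}\rceil,\quad d=\lceil2D\rceil,\quad n=(d^2+1)\ell .
$$

Let $\mathcal L_0[\rho]=-i(K\rho-\rho K^\dagger)$. By Gram–Schmidt, choose an orthonormal basis $E_1=\mathbb 1/\sqrt N,E_2,\dots,E_{N^2}$ such that $\mathcal L_0^\dagger E_i$ lies in the span of $E_1,\dots,E_{i+1}$, with a nonnegative coefficient on $E_{i+1}$. With $\zeta=D^{-C_0-6}$, define

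$$
\mathcal J[\rho]=\zeta\Big(N^2E_1\langle E_1,\rho\rangle+\sum_{i<N^2}E_i\langle E_{i+1},\rho\rangle\Big),\qquad \mathcal S=\mathcal L_0+\mathcal J,\qquad\Psi=1+h\mathcal S .
$$

By Lemma 5, $\mathcal J$ is CP. Both $\|\mathcal J\|$ and $\|\mathcal J^\dagger[\mathbb 1]\|$ are at most $2D^2\zeta$. Hence $\Gamma'=\Gamma-\mathcal J^\dagger[\mathbb 1]=-\mathcal S^\dagger[\mathbb 1]$ is positive definite, and

$$
\chi(\rho)=h\,\mathrm{Tr}(\Gamma'\rho)=\mathrm{Tr}\big((1-\Psi)\rho\big)
$$

is a positive functional. Assumption (3), Duhamel's formula and $\Psi=e^{h(\mathcal S+O(h))}$ give

$$
\|e^{t\mathcal S}\|\le Ce^{-ct},\qquad\|e^{t\mathcal S}-e^{t\mathcal L_0}\|\le CD^{-5},\qquad\|\Psi^m\|\le Ce^{-chm}. \tag{7}
$$

**Lemma 6.** *(i) Uniformly in $m\ge0$,*

$$
|\mathrm{Tr}\,\Psi^m|\le\big(o(1)+CD^2e^{-\delta hm}\big)\,b^{3m}.
$$

*(ii) For any real $y_0,\dots,y_{N^2-1}$ there is a hermitian $Y$ with $\chi(\Psi^jY)=y_j$ for $j<N^2$ and $\|Y\|_2\le e^{CD^2L}\max_j|y_j|$.*

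*Proof.* (i) Put $t=hm$. If $t\ge C_1L$, with $C_1$ a large constant, the claim follows from (7). So let $t\le C_1L$, where $b^{3m}$ is bounded below.

Put $\Phi(s)=\mathrm{Tr}\,e^{s\mathcal S}$. Since $\mathrm{Tr}\,e^{s\mathcal L_0}=|f_K(s)|^2$, equations (4) and (7) show that $|\Phi|\le o(1)+2D^2e^{-\delta t}$ on $[t,t+1]$. Also $|\Phi^{(j)}|\le D^2C^{j+1}$ on $[0,\infty)$. The Taylor polynomial of $\Phi$ at $t$ of degree $J=\lceil L\rceil$ is therefore within $o(1)$ of $\Phi$ on $[t,t+1]$.

Markov's inequality states that differentiating a polynomial of degree at most $J$ increases its supremum on a unit interval by a factor of at most $2J^2$. Thus

$$
|\Phi^{(j)}(t)|\le(2J^2)^j\big(o(1)+2D^2e^{-\delta t}\big),\qquad j\le J .
$$

Write $\psi(x)=(1+hx)^me^{-tx}=\sum_j\psi_jx^j$. On $|x|=L^3$ we have $|\log\psi|\le thL^6=o(1)$, so $|\psi_j|\le2L^{-3j}$. Finally,

$$
\mathrm{Tr}\,\Psi^m=\sum_j\psi_j\Phi^{(j)}(t).
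$$

The terms with $j\le J$ obey the claimed bound, and those with $j>J$ sum to $o(1)$.

(ii) The coefficient of $E_{i+1}$ in $\Psi^\dagger E_i$ is at least $h\zeta$. Solving recursively gives $E_{i+1}=\pi_i(\Psi^\dagger)E_1$, where $\pi_i$ is a polynomial of degree $i$. The absolute values of its coefficients sum to at most $(CD^2/h\zeta)^i\le e^{CD^2L}$.

The vectors $(\Psi^\dagger)^jE_1$, $j<N^2$, therefore form a basis. The required conditions read

$$
\sqrt N\,\big\langle(\Psi^\dagger)^jE_1,(1-\Psi)Y\big\rangle=y_j .
$$

They determine $(1-\Psi)Y$ and bound each of its coordinates by $e^{CD^2L}\max_j|y_j|$. It remains to use $\|(1-\Psi)^{-1}\|\le C/h$. ∎

### 3.3 The target polynomial

Let $M=\lfloor\log(D^2L)/(\delta h)\rfloor$, so that $M\asymp(1-b)^{-1}$. Define

$$
q(z)=\det(1-z\Psi),\qquad R(z)=\exp\Big(-\sum_{m=1}^M\frac{\mathrm{Tr}\,\Psi^m}{m}z^m\Big),
$$

and let $P$ be the Taylor polynomial of $R$ of degree $n$.

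For $m\le M$, Lemma 6 gives $|\mathrm{Tr}\,\Psi^m|\le LD^2e^{-\delta hm}$. Hence $|\log R|\le CLD^2\log M\le L^2D^2$ on the disc $|z|\le e^{h(\delta+2/L)}$. Since $nh/L\ge4L^2D^2$, Cauchy's estimate yields

$$
|P/R-1|\le e^{-L^2D^2}\qquad\text{for }|z|\le\varrho:=e^{h(\delta+1/L)}. \tag{8}
$$

In particular, $P$ has no zero in this disc.

Next we compare $P$ with $q$. We have $R/q=e^{v}$, where $v(z)=\sum_{m>M}\mathrm{Tr}\,\Psi^m\,z^m/m$. By Lemma 6, its coefficients satisfy $|v_m|\le o(1)(1-b)b^{3m}$, so $\sum_m|v_m|b^{-2m}=o(1)$. Expand the exponential, and apply (8) on $|z|=b^{-2}$. This shows that $U=P/q=1+\sum_{m\ge1}U_mz^m$ satisfies

$$
|U_m|\le o(1)(1-b)b^{2m},\qquad m\ge1 .
$$

Now define

$$
F(z)=1-\frac{1-z}{1-bz}\,U(z)=\sum_{m\ge1}F_mz^m. \tag{9}
$$

Its coefficients are $F_m=pb^m+s_m$, where

$$
p=\frac{1-b}{b}\,U(1/b)\sim L^{-9},\qquad s_m=-U_m-(1-b)\sum_{j\ge m}b^{m-1-j}U_j .
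$$

Consequently, for all $m\ge1$,

$$
|s_m|\le\tfrac12pb^{2m},\qquad F_m\ge\tfrac12pb^m. \tag{10}
$$

The rational function $q(z)\sum_ms_mz^m$ can have a pole only at $1/b$, and (10) excludes this pole. It is thus a polynomial of degree at most $n$. So the tail $(s_m)_{m>n}$ obeys the linear recurrence given by the characteristic polynomial of $\Psi$.

### 3.4 The feedback network

We now construct a network whose first-return generating function is $F$. Put $\sigma=pb^{4\ell}$ and

$$
s'_m=s_m-\sigma\,\chi\big(\Psi^{m-2\ell-1}\mathbb 1/N\big),\qquad m>2\ell .
$$

By (7), $|\chi(\Psi^j\mathbb 1/N)|\le Che^{-chj}$. Hence $|s'_m|\le pb^{2m}$. Lemma 6(ii) provides a hermitian $Y$ with

$$
\chi(\Psi^jY)=s'_{n+1+j},\qquad\|Y\|_2\le e^{CD^2L}pb^{2n}. \tag{11}
$$

The equality extends from $j<N^2$ to all $j\ge0$, because both sides obey the same recurrence by the Cayley–Hamilton theorem.

The Hilbert space is the direct sum of the system $\mathbb C^N$, one level $o$, and $2\ell$ registers $\mathbb C^d$. Each register carries an orthonormal hermitian basis $X_0=\mathbb 1/\sqrt d,X_1,\dots,X_{d^2-1}$. With $\eta=b^{3\ell/2}$, define a map $\mathcal T$ on block-diagonal operators as the sum of the following transitions. Basis elements not listed in a row are sent to zero.

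| From | To | Map |
|---|---|---|
| register $m<2\ell$ | register $m+1$ | identity |
| register $m\le2\ell$ | register $1$ | $X_0\mapsto F_mX_0$ |
| register $\ell$ | register $1$ | $X_i\mapsto\eta X_{i+1}$ for $0\le i\le d^2-2$ |
| register $m>\ell$ | register $1$ | $X_i\mapsto\eta^{-i}s'_{i\ell+m}X_0$ for $i\ge1$ |
| register $2\ell$ | $o$ | $X_0\mapsto pb^{2\ell+1}$ |
| $o$ | $o$ | $1\mapsto b$ |
| $o$ | register $1$ | $1\mapsto X_0$ |
| register $2\ell$ | system | $X_0\mapsto\sigma\mathbb 1/N$ and $X_{d^2-1}\mapsto\eta^{-(d^2-1)}Y$ |
| system | system | $\Psi$ |
| system | register $1$ | $\rho\mapsto\chi(\rho)X_0$ |

**Complete positivity.** Put $\xi=b^{\ell/2}\le e^{-L^2/2}$, which is smaller than any fixed power of $1/D$. The total map from register $m$ to register $1$ has first entry $F_m\ge pb^m/2$. It has fewer than $d^2$ other nonzero entries, each of modulus at most $\xi b^m$. By Lemma 5, its Choi matrix is positive definite.

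The map from register $2\ell$ to the system has first entry $\sigma/\sqrt N$. By (11), its other entries have Euclidean norm at most $\sigma e^{CD^2L}\xi^{d^2-1}$, so Lemma 5 applies again. All the remaining transitions, apart from $\Psi$, are evidently CP.

**Characteristic polynomial.** Call the element $X_0$ of register $1$ the *root*. The paths from the root to its first return are of four kinds.

1. Direct returns contribute $F_m$ at each time $m\le2\ell$.
2. Paths that enter $o$ or the system from $X_0$ contribute $pb^m+s_m-s'_m$ at each time $m>2\ell$.
3. For $i\ge1$, the element $X_i$ of register $1$ is reached at time $i\ell$ with weight $\eta^i$. Returning from register $m\in(\ell,2\ell]$ then contributes $s'_{i\ell+m}$ at time $i\ell+m$. These times cover $(2\ell,n]$ exactly once.
4. The element $X_{d^2-1}$ places $Y$ in the system at time $n$. By (11), this contributes $s'_m$ at each time $m>n$.

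The total is $F_m$ at every time. Deleting all transitions into the root changes $\mathcal T$ by a rank-one map. It leaves a block-triangular map $\mathcal T'$ whose diagonal blocks are a nilpotent matrix, $b$ and $\Psi$. The rank-one determinant formula and (9) give

$$
\det(1-z\mathcal T)=(1-bz)\,q(z)\,(1-F(z))=(1-z)P(z).
$$

By (8), the generator $\mathcal G=(\mathcal T-1)/h$ has a simple eigenvalue $0$. All its other eigenvalues have real part at most $-(1-\varrho^{-1})/h\le-\delta$.

### 3.5 Passage to Lindblad form

The generator $\mathcal G$ is a CP map plus the no-jump evolution of $K\oplus(-\frac{i}{2h}\mathbb 1)$. We must make it trace preserving without changing $K$.

The positive maps $e^{t\mathcal G^\dagger}$ converge to a nonzero projection. Applying it to $\mathbb 1$ gives a nonzero $Z\ge0$ with $\mathcal T^\dagger Z=Z$. The pairing of $Z$ with the root is nonzero, since $1-\mathcal T'$ is invertible. Normalize it to $1$.

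- On the system, $\mathcal S^\dagger Z=-\Gamma'=\mathcal S^\dagger[\mathbb 1]$. Hence $Z=\mathbb 1$ there.
- On $o$, we have $Z=(1-b)^{-1}$.
- On register $m$, the block $Z_m$ dominates the image of $Z_1$ under the adjoint of the return map. That map has a positive definite Choi matrix, and $Z_1\ge0$ is nonzero. Hence $Z_m>0$.

Conjugate $\mathcal G$ by $\rho\mapsto Z^{1/2}\rho Z^{1/2}$. The result generates a trace-preserving evolution with the same spectrum and the same no-jump part.

Take as jump operators the Kraus operators of its block-to-block CP maps. The resulting Liouvillian agrees with it on block-diagonal operators. Its recycling term annihilates the off-diagonal blocks, whose eigenvalues therefore have real part at most $-1/(2h)$. This is a $\delta$-completion.

To make the jump operators traceless, add one level $*$ and replace each $W$ by $W\oplus(-\mathrm{Tr}\,W)$. Add also the jump operator $\sqrt Q\,|o\rangle\langle*|$. The new Liouvillian is block triangular. Its additional eigenvalues are $-Q$ and those of a fixed matrix shifted by $-Q/2$, so a large $Q$ preserves the gap.

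The number of levels is $N+2\ell d+2\le DL^{12}$. This proves Theorem 1. ∎

## 4 Analytic results for the spectral gap

Both limiting regimes use the same elementary estimate. Suppose that $n\ge k\ge2$, that $\gamma\ge0$, and that $ke^{-\gamma t}\le1+ne^{-\Delta t}$ for all $t\ge0$. Then, uniformly as $n\to\infty$,

$$
\Delta\le(1+o(1))\,\gamma\,\frac{\log n}{\log k}. \tag{12}
$$

If $\gamma=0$, let $t\to\infty$. Otherwise choose $e^{\gamma t}=k^{1-1/\log n}$, which gives $\Delta t\le\log n+\log\log n+O(1)$.

### 4.1 Infinite dissipation

If $H=0$, then $f_K(t)\ge ke^{-\gamma_kt/2}$. The bound of Theorem 2 follows from (6) and from (12), applied to $k^2$ and $D^2$.

For sharpness, take $K=-\frac i2\mathbb 1_k$ and fix $1<\delta<\alpha'<\alpha$. Whenever $f_K(t)=ke^{-t/2}$ exceeds $\varepsilon$, we have

$$
f_K(t)e^{\delta t/2}\le k(k/\varepsilon)^{\delta-1}\le k^{\alpha'}
$$

for large $k$. So (4) holds with $k^{\alpha'}$ in place of $D$. Theorem 1(b) gives a Liouvillian with $H=0$, at most $k^\alpha$ levels, $\gamma_k=1$ and gap at least $\delta$. Letting $\delta\uparrow\alpha$ proves Theorem 2. ∎

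### 4.2 Arbitrary dissipation

#### Singularities of the holomorphic Green's function

Let $G(w)\sim1/w$ be the solution of $\omega(1/G)=w$ that is analytic near infinity. Equivalently,

$$
\Pi(w,G):=(1+aG)(1-wG-G^2)-arG=0 .
$$

We check below that $G$ is the limit of $N^{-1}\mathbb E\,\mathrm{Tr}(w+iK_N)^{-1}$. Let $\phi(t)=\frac1{2\pi i}\oint e^{tw}G(w)\,dw$, with the integral taken around a large circle.

Let $\mathrm{Re}\,w>x_0$ be the largest half-plane to which $G$ continues analytically. The number $x_0$ is finite, since a nonzero entire function cannot vanish at infinity. The boundary line contains a singular point $w_0$. The function $u=1/G$ solves a monic cubic with coefficients polynomial in $w$. It therefore has a limit at $w_0$, and this limit is a critical point of $\omega$.

The quartic defining the critical points changes sign on $(-\infty,-a)$ and on $(-a,0)$, so it has two negative roots. If the limit is real, then $w_0=x_0$. In that case $u$ is positive and increasing on $(x_0,\infty)$, and $\omega'\ne0$ on its image. The limit is then the largest real root and is positive, so all four roots are real. Otherwise the limit belongs to the unique non-real pair.

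In both cases $x_0=-\Delta_{\rm hol}/2$. The only singularities on the boundary line are the algebraic branch point $\omega(u_*)$ and its conjugate. Deforming the contour around them gives

$$
\phi(t)=t^{-\nu}e^{-\Delta_{\rm hol}t/2}\big(c\cos(\Omega t+\theta)+o(1)\big), \tag{13}
$$

where $\nu>1$, $\Omega=\mathrm{Im}\,\omega(u_*)$, and the leading term does not vanish identically.

#### Comparison with the spectral edge

Substitute $1+ay=u^2$, with $u>1$, in (2). The equation becomes $u^{-2}+ra^2(u\pm a)^{-2}=1$. Its smallest solution $u_0$ is the unique one with the plus sign, and $\Delta_{\rm edge}=2(u_0^2-1)/a$.

Put $\Theta(u)=1-|u|^{-2}-ra^2|u+a|^{-2}$. Direct expansion gives

$$
\mathrm{Re}\,\omega(u)=\frac{1-|u|^2}{a}+\Big(\mathrm{Re}\,u+\frac{|u|^2}a\Big)\Theta(u).
$$

If $\Theta(u)=0$, then $|u|\ge u_0$, because $|u+a|\le|u|+a$. Hence $\mathrm{Re}\,\omega(u)\le-\Delta_{\rm edge}/2$ at such a point.

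At $u_*$ we have $1=ra^2(u_*+a)^{-2}-u_*^{-2}$, and the triangle inequality gives $\Theta(u_*)\le0$. Equality would require $u_*$ to be imaginary and $u_*+a$ to be real, which is impossible.

Move $w$ horizontally from $+\infty$ to $w_0$. Then $\Theta(u(w))$ passes from $1$ to a negative value, so it vanishes strictly before $w_0$ is reached. This proves $\Delta_{\rm hol}>\Delta_{\rm edge}$.

For $r=1$, put $u=a^{1/3}v$. As $a\to\infty$, the quartic divided by $a^2$ tends to $2v^3+1$. Thus $u_*\sim(a/2)^{1/3}e^{\pm i\pi/3}$ and $\omega(u_*)\sim-3/(2u_*)$, while $u_0\sim(a/2)^{1/3}$. It follows that

$$
\Delta_{\rm hol}\sim\tfrac32(2/a)^{1/3},\qquad\Delta_{\rm edge}\sim(2/a)^{1/3}.
$$

#### The form factor at logarithmic times

We use the following standard facts [16,17], each valid outside an event of probability $e^{-cN}$.

- The norms $\|H\|$ and $\|V\|$ are bounded by a constant.
- The fraction of eigenvalues of $H$ or $V^\dagger V$ in a fixed interval is within any fixed tolerance of its limit. The limiting laws have no atoms.
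- A corner of a Haar unitary with both sides at most $N/100$ has norm at most $1/2$.

In addition, for $r=1$ the least eigenvalue of $V^\dagger V$ is exponentially distributed with mean $N^{-2}$ [18].

**Lemma 7.** *For a suitable $C_0$, the matrix $K_N$ satisfies (3) for all $D\ge N$ with probability tending to one. For each $\tau>0$,*

$$
\sup_{t\ge\tau\log N}|f_{K_N}(t)-N\phi(t)|\longrightarrow0\quad\text{in probability.}
$$

*Proof.* Write $B=-iK_N=-iH-aV^\dagger V$. We always have $\|e^{tB}\|\le1$.

*Stability.* Fix a small $s>0$, and cover a bounded interval containing the spectrum of $H$ by finitely many half-overlapping intervals $I$ of length $s$. Consider the spectral subspace of $V^\dagger V$ for $[0,s]$ and those of $H$ for the intervals $I$. Outside an event of probability $e^{-cN}$, all have dimension at most $N/100$. By unitary invariance, the first then makes an angle of at least $\pi/3$ with each of the others, outside another such event.

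Suppose that $\|(iE-B)x\|\le\epsilon$ for a real $E$ and a unit vector $x$. Then $a\|Vx\|^2\le\epsilon$, and so $\|(H+E)x\|=O(\sqrt\epsilon)$. Thus $x$ lies within $O(\sqrt\epsilon)$ of the first subspace and of one of the others. This is impossible for small $\epsilon$.

The resolvent of $B$ is therefore uniformly bounded on the imaginary axis, and hence on a strip around it. Contour integration gives $\|e^{tB}\|\le C_0e^{-t/C_0}$. The lower bound on $\Gamma$ follows from the least-eigenvalue law, since $V^\dagger V$ only increases with $r$.

For a large constant $C_1$, both $f_{K_N}$ and $N\phi$ are now $o(1)$ on $t\ge C_1\log N$. It remains to treat $\tau\log N\le t\le C_1\log N$.

*Fluctuations.* On this interval, the Gaussian Poincaré inequality gives

$$
\mathrm{Var}\,f_{K_N}(t)\le Ct^2\,\mathbb E\big[(1+\|V\|^2)\|e^{tB}\|^2\big]\le N^{-c}.
$$

The same argument gives $\mathrm{Var}\,f'_{K_N}(t)\le N^{-c}$. On an interval of length at least one, $\sup|\psi|^2\le C\int(|\psi|^2+|\psi'|^2)$. Hence $f_{K_N}-\mathbb Ef_{K_N}$ tends to zero uniformly there, in probability.

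*Mean.* Fix $\epsilon>0$. For $\mathrm{Re}\,w\ge\epsilon$, put

$$
g_N=N^{-1}\mathrm{Tr}(w-B)^{-1},\qquad y_N=N^{-1}\mathrm{Tr}\,V^\dagger V(w-B)^{-1}.
$$

Gaussian integration by parts gives

$$
1=w\,\mathbb Eg_N+\mathbb Eg_N^2+a\,\mathbb Ey_N,\qquad\mathbb Ey_N=r\,\mathbb Eg_N-a\,\mathbb E[g_Ny_N].
$$

Since $\|(w-B)^{-1}\|\le(1+\|B\|/\epsilon)/|w|$, the Poincaré inequality bounds both variances by $C_\epsilon N^{-2}|w|^{-2}$. Therefore $\Pi(w,\mathbb Eg_N)=O(N^{-2}|w|^{-2})$.

Every subsequential limit of the analytic functions $\mathbb Eg_N$ solves $\Pi=0$ and is $O(1/|w|)$, so it equals $G$. The root $G$ is simple on $\mathrm{Re}\,w>0$, because $\omega'(u)u'(w)=1$. For large $|w|$ and arguments of size $O(1/|w|)$, we have $\partial_G\Pi=-w+O(1)$. It follows that

$$
|\mathbb Eg_N-G|\le C_\epsilon N^{-2}|w|^{-2}\qquad\text{on }\mathrm{Re}\,w=\epsilon .
$$

Laplace inversion yields $|\mathbb Ef_{K_N}(t)-N\phi(t)|\le C_\epsilon e^{\epsilon t}/N$. Taking $\epsilon=1/(2C_1)$ completes the proof. ∎

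#### The optimal gap

For the upper bound, fix $0<\tau<2/\Delta_{\rm hol}$. By (13), there are times $t_N\in[\tau\log N,\tau\log N+C]$ with $N|\phi(t_N)|\to\infty$. By Lemma 7, $|f_{K_N}(t_N)|\ge3$ with probability tending to one. Theorem 1(a) then gives

$$
\Delta_{\max}(K_N,N^\alpha)\le\frac{2\alpha\log N}{t_N}\le\frac{2\alpha}{\tau}.
$$

Let $\tau\uparrow2/\Delta_{\rm hol}$.

For the lower bound, fix $1<\alpha'<\alpha$ and $\Delta_{\rm hol}<\delta<\alpha'\Delta_{\rm hol}$. We verify (4) with $D=N^{\alpha'}$.

For $t\le2(\alpha'-1)\delta^{-1}\log N$, it follows from $|f_{K_N}|\le N$. For later times, Lemma 7 gives $|f_{K_N}|\le\varepsilon/2+N|\phi|$ with probability tending to one. If $N|\phi(t)|>\varepsilon/2$, then $e^{\Delta_{\rm hol}t/2}\le CN$ by (13), and so

$$
N|\phi(t)|\,e^{\delta t/2}\le CN^{\delta/\Delta_{\rm hol}}\le D .
$$

Thus (4) holds, and Theorem 1(b) supplies a $\delta$-completion with at most $N^\alpha$ levels. Letting $\alpha'\uparrow\alpha$ and $\delta\uparrow\alpha\Delta_{\rm hol}$ proves Theorem 3. ∎

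### 4.3 Weak dissipation

By first-order perturbation theory, the populations evolve under $g^2A$. The coherence $|n\rangle\langle m|$ decays at the rate $g^2c_{nm}$, where

$$
c_{nm}=\tfrac12\big(|A_{nn}|+|A_{mm}|\big)+\tfrac12\sum_\mu|(W_\mu)_{nn}-(W_\mu)_{mm}|^2 .
$$

Hence $\Delta_{\rm w}=\min(\Delta_A,\min_{n\ne m}c_{nm})$. Since $(e^{tA})_{nn}\ge e^{tA_{nn}}$, convexity gives

$$
2e^{-c_{nm}t}\le\mathrm{Tr}\,e^{tA}\le1+Ne^{-\Delta_At}.
$$

The inequalities of Theorem 4 now follow from (12).

For the example we use a classical version of Section 3.3, with fresh notation. Fix $0<\epsilon<1$, and put $\lambda=(1-\epsilon)\log_2N$, $b=e^{-\epsilon/\lambda}$ and $\nu_m=\min(1,2b^m)$. Define

$$
S(z)=\sum_{m\ge0}S_mz^m=\exp\Big(\sum_{m\ge1}\frac{\nu_m}{m}z^m\Big),\qquad R(z)=(1-bz)^2S(z).
$$

Because $\nu_m\ge b^m$, the series $(1-bz)S(z)$ has nonnegative coefficients. As for discrete self-decomposable laws [19], the recurrence $mS_m=\sum_{j=1}^m\nu_jS_{m-j}$ gives

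$$
m(S_{m-1}-S_m)=(1-\nu_1)S_{m-1}+\sum_{j=2}^m(\nu_{j-1}-\nu_j)S_{m-j}\ge0 .
$$

Together these show that $b\le S_m/S_{m-1}\le1$.

The function $\log R$ is a polynomial of degree at most $\epsilon^{-1}\lambda\log2$, with coefficients of modulus at most one. On $|z|\le e^{\epsilon(1+\epsilon)}$ it is therefore $O(N^{1-\epsilon^2}\log N)=o(N)$. Let $P$ be the Taylor polynomial of $R$ of degree $n=N-1$. On $|z|\le e^\epsilon$, Cauchy's estimate gives $|P/R-1|\le e^{o(N)-\epsilon^2N}$. So $P$ has no zero there for large $N$.

Define a Markov chain $T$ on $\{0,\dots,n\}$ as follows.

- A state $m\le n-2$ moves to $m+1$ with probability $S_{m+1}/S_m$.
- The state $n-1$ stays put with probability $b$ and moves to $n$ with probability $S_n/S_{n-1}-b$.
- The state $n$ stays put with probability $b$.
- With the remaining probability, each state is reset to $0$.

Let $\tilde S_m$ be the probability of no reset in the first $m$ steps from $0$. Then $\tilde S_m=S_m$ for $m\le n$. The rank-one determinant formula gives

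$$
\frac{\det(1-zT)}{1-z}=(1-bz)^2\sum_m\tilde S_mz^m .
$$

The left side is a polynomial of degree at most $n$, and the right side agrees with $R$ to order $n$. Both therefore equal $P$. Consequently $A=T-1$ has $\Delta_A\ge1-e^{-\epsilon}$.

Take any diagonal $H$ as in the theorem, and the single jump operator with zero diagonal and off-diagonal entries $\sqrt{T_{jm}}$. Then $\Delta_{\rm w}\le c_{n-1,n}=1-b\le\epsilon/\lambda$, so

$$
\Delta_A/\Delta_{\rm w}\ge(1-\epsilon)^2\log_2N .
$$

Letting $\epsilon\to0$ slowly proves Theorem 4. ∎

## 5 Conclusions

### 5.1 Summary of achievements

Under the assumptions of Theorem 1, the function $\mathrm{Tr}\,e^{-iKt}$ is essentially the only obstruction to a large gap. For the random model of [1], this gives the holomorphic Green's function an exact meaning. Its rightmost branch point determines the best gap attainable with $N^{1+o(1)}$ levels, and this gap strictly exceeds the one read off from the spectral edge of $K_N$. At infinite and at weak dissipation, the reduced descriptions obey the sharp logarithmic bounds of Theorems 2 and 4.

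### 5.2 Open questions and future work

The completions of Theorem 1 use many jump operators, and the rates on the added levels grow with $D$. We have not shown that $\Delta_{\rm hol}$ can be reached on exactly $N$ levels, or with a bounded number of channels. The examples are also finely tuned and far from normal. For such generators the inverse gap need not describe the relaxation time [20], and we make no claim about mixing times. It would be interesting to find the optimum among completions whose gap is stable under small perturbations.
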